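# The number of facet classes of the axial three-index assignment polytope with a given right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dokka and Spieksma answered a question of Qi and Sun by finding a further family of facets with right-hand side 2 of the axial three-index assignment polytope, the wall inequalities. We determine how far such a search can go for right-hand side $r$. Write each facet with nonnegative integer coefficients and the smallest possible right-hand side, and identify facets that differ by a symmetry. For all sufficiently large $r$, there are at most $2^{30r^3}$ classes with right-hand side $r$, whatever the order $n$ of the polytope. If moreover $n\ge 3r+3$, there are at least $2^{r^3/27}$ such classes with 0/1 coefficients. This lower bound survives the removal of all facets that arise, as walls do, in one rounding step from the assignment equations and up to $cr^3/\log r$ clique or wall inequalities, for some constant $c>0$.

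*Keywords:* three-dimensional assignment; polyhedral combinatorics; facet classes; hypergraph matching

## 1. Introduction and Motivation

Let $I,J,K$ be disjoint sets of size $n\ge3$. The axial three-index assignment problem asks for a cheapest partition of $I\cup J\cup K$ into $n$ triples from $I\times J\times K$. Its feasible solutions, the *assignments*, are the 0/1 vectors with

$$\sum_{j\in J}\sum_{k\in K}x_{ijk}=1\qquad\forall i\in I,\tag{1.1}$$

$$\sum_{i\in I}\sum_{k\in K}x_{ijk}=1\qquad\forall j\in J,\tag{1.2}$$

$$\sum_{i\in I}\sum_{j\in J}x_{ijk}=1\qquad\forall k\in K.\tag{1.3}$$

We write $P_I$ for their convex hull.

The facets of $P_I$ have traditionally been catalogued by right-hand side. Four families with right-hand side 2 were known when Qi and Sun [13] asked whether there are more, and Dokka and Spieksma [5] supplied a fifth, the wall inequalities. Each family has its own facet proof and its own separation algorithm. It is natural to ask how long this catalogue can become.

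Let $N(n,r)$ be the number of facets of $P_I$ with right-hand side $r$, counted up to symmetry (Section 1.2 gives the definitions). We prove that, for all sufficiently large $r$,

$$2^{r^3/27}\ \le\ N(n,r)\ \le\ 2^{30r^3},\tag{1.4}$$

where the lower bound requires $n\ge3r+3$ and the upper bound holds for every $n$. The lower bound uses only 0/1 coefficients. Thus neither larger coefficients nor a larger supply of indices changes the order of $\log N(n,r)$.

Our starting point is the geometric description in [5], where each known facet with right-hand side at most 2 is drawn as a few axes and cells of a cube. Section 2 shows that such a description exists for every right-hand side. In Section 3 we construct the *twin inequalities*, which give the lower bound in (1.4). Section 4 proves the upper bound. In Section 5 we show that many twin inequalities cannot be derived in the way walls are.

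### 1.1. Literature

Balas and Saltzman [1] determined the dimension of $P_I$ and found the clique and lifted odd-hole facets. Further families with arbitrarily large right-hand side are due to Euler [6], Qi, Balas and Gwan [12], and Gwan and Qi [8]; see [5, 13] for reviews. We are not aware of an earlier estimate of the growth of $N(n,r)$ with $r$.

The work closest to our upper bound comes from kernelization. Fellows et al. [7] reduce the search for $r$ disjoint triples to an instance with $O(r^3)$ triples. An argument of that kind, adapted to weights in Lemma 4, gives $N(n,r)\le2^{O(r^3\log r)}$. The work in Section 4 lies in removing the logarithm. It is in the spirit of the container arguments that go back to Kleitman and Winston [9]. A related problem, counting labelled maximal intersecting families, is treated by Balogh et al. [2] and by Nagy and Patkós [10].

Our construction addresses $m^3$ choices with $O(m)$ indices by means of three selectors. Dell and Marx [4] use this idea in their kernel lower bound for three-dimensional matching, which is not a polyhedral result. Our facet proof combines Chvátal's connectivity argument [3], lifting in the sense of Padberg [11], and the normalization used in [1, 5].

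### 1.2. Preliminaries

Elements of $I\cup J\cup K$ are *indices*, and elements of $V=I\times J\times K$ are *triples* or *cells*. We treat a triple as a set of three indices. A *pair* $p$ consists of two indices from different sets among $I,J,K$. Its *axis* consists of the $n$ triples $p+w$, where $w$ runs through the remaining set.

A *matching* is a set of pairwise disjoint triples. It *avoids* a set $X$ of indices if none of its triples meets $X$. We write $a(M)=\sum_{t\in M}a_t$. Every matching extends to an assignment, so for $a\ge0$ the inequality $ax\le r$ is valid exactly when $a(M)\le r$ for all matchings $M$. Logarithms are to base 2.

By scaling and adding equations, every facet can be defined by an inequality $ax\le r$ with $a$ nonnegative and integral. The *right-hand side of the facet* is the least such $r$, and an inequality attaining it is a *minimal representation*. A facet defined by $x_t\ge0$ has right-hand side 1, as one sees by subtracting $x_t$ from an equation that contains it.

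A *symmetry* is a permutation of the indices that maps each of $I,J,K$ onto one of these sets. A *class* is an orbit of facets under the symmetries, and $N(n,r)$ is the number of classes with right-hand side $r$. A named family in the literature may consist of several classes.

Call $g\in\mathbb R^V$ *additive* if $g_{ijk}=\lambda_i+\mu_j+\nu_k$ for some $\lambda,\mu,\nu$.

**Fact 1.** ([1]) *For $n\ge3$ we have $\dim P_I=n^3-3n+2$. Hence $gx$ is constant on $P_I$ if and only if $g$ is additive.*

In particular, if $ax\le a_0$ and $a'x\le a_0'$ define the same facet, then $a'=\pi a+g$ with $\pi>0$ and $g$ additive. To remove additive parts, we fix a triple $o=(i_0,j_0,k_0)$ and put

$$(\Delta_o a)_{ijk}=a_{ijk}-a_{ij_0k_0}-a_{i_0jk_0}-a_{i_0j_0k}+2a_{i_0j_0k_0}.\tag{1.5}$$

The linear map $\Delta_o$ sends additive vectors to zero, and $a-\Delta_oa$ is always additive. Moreover, $\Delta_oa$ vanishes on the three axes through $o$, and $\Delta_o$ fixes every vector that vanishes on these axes.

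## 2. The shape of a facet

### 2.1. Cliques and walls

We recall three known families. A *clique inequality of type I* is $x(Q)\le1$, where $Q$ is the union of the three axes through a cell. A *clique inequality of type II* is $x(Q)\le1$, where, for distinct indices,

$$Q=\{(i_1,j_1,k_1),(i_1,j_2,k_2),(i_2,j_1,k_2),(i_2,j_2,k_1)\}.$$

To obtain a *wall*, take two further indices $i_3,j_3$ and add to these four cells the axes of $\{i_3,j_3\}$, $\{i_3,k_1\}$, $\{i_3,k_2\}$, $\{j_3,k_1\}$ and $\{j_3,k_2\}$. If $B$ is the resulting set, or its image under a symmetry, then $x(B)\le2$ is a *wall inequality*.

**Fact 2.** ([1, 5]) *For all sufficiently large $n$, clique and wall inequalities define facets of $P_I$. A wall inequality is obtained by adding four equations and one clique inequality of type II, halving, and rounding down.*

### 2.2. Axes and cells for an arbitrary right-hand side

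In this subsection, $ax\le r$ is a minimal representation of a facet, and $r\ge2$. For a set $X$ of indices, let $f(X)$ be the largest value of $a(M)$ over matchings $M$ that avoid $X$. A triple $t$ is *positive* if $a_t>0$. The value $f(X)$ is attained by a matching of positive triples, and such a matching has at most $r$ members.

**Lemma 3.** *Every index lies in a triple with coefficient zero, and $a_t+f(t)=r$ for every $t\in V$.*

*Proof.* If all triples through some index were positive, subtracting the equation of that index would lower the right-hand side.

Validity gives $a_t+f(t)\le r$. If this were strict, no assignment on the facet would use $t$. The facet would then lie in the proper face $x_t=0$ and so coincide with it. Its right-hand side would be 1, a contradiction. ∎

For a pair $p$, define its *base value* and its *excess* by

$$b_p=r-f(p),\qquad d_p(w)=a_{p+w}-b_p .$$

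**Lemma 4.**

(i) *There is a set $\mathcal A$ of at most $6r^2$ pairs such that every positive triple contains a pair from $\mathcal A$.*

(ii) *Let $p$ be a pair and let $M$ be a matching that avoids $p$, with $a(M)=f(p)$. Then $d_p(w)=0$ if $M$ does not cover $w$, and $0\le d_p(w)\le a_\tau$ if $w$ lies in $\tau\in M$. In particular, $\sum_w d_p(w)\le r$.*

*Proof.* (i) Take a matching $M_0$ of positive triples with weight $r$. By validity, every positive triple contains one of the at most $3r$ indices covered by $M_0$.

Let $s$ be such an index. By Lemma 3, there is a triple $t\ni s$ with $a_t=0$ and $f(t)=r$. So some matching $M_s$ of positive triples has weight $r$ and avoids $s$. Every positive triple through $s$ contains an index $v$ covered by $M_s$. Since $v$ lies in one of the two sets not containing $s$, there are at most $2r$ choices for it. Let $\mathcal A$ consist of all these pairs $\{s,v\}$.

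(ii) By Lemma 3, $d_p(w)=f(p)-f(p+w)\ge0$. Deleting from $M$ the triple that covers $w$, if there is one, leaves a matching that avoids $p+w$. This gives the bounds on $d_p(w)$. Distinct $w$ lie in distinct triples of $M$, so the sum is at most $a(M)\le r$. ∎

If $a$ is a 0/1 vector, then for each $p\in\mathcal A$ either $b_p=1$ and the whole axis is in the support, or $b_p=0$ and at most $r$ of its cells are. The support therefore consists of at most $6r^2$ axes and at most $6r^3$ further cells. We will see that a cubic number of cells can be necessary.

## 3. Twin Inequalities

### 3.1. A large family of valid inequalities

Throughout this section, $r\ge4$ and $n\ge3r+3$. Write $r+2=m_1+m_2+m_3$, with the integers $m_\ell$ as equal as possible, so that $m_\ell\ge2$. Choose nine disjoint sets of indices with

$$|X_\ell|=|X'_\ell|=m_\ell,\qquad |Z_\ell|=m_\ell-1\qquad(\ell=1,2,3),$$

placed as in Table 1.

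| | plain indices | primed indices | pool indices |
|---|---|---|---|
| in $I$ | $X_1$ | $X_3'$ | $Z_2$ |
| in $J$ | $X_2$ | $X_1'$ | $Z_3$ |
| in $K$ | $X_3$ | $X_2'$ | $Z_1$ |

*Table 1: The inner indices.*

Fix bijections $y\mapsto y'$ from $X_\ell$ to $X'_\ell$. Let $W$ be the union of the nine sets. Its elements are *inner*, and all other indices are *outer*. Each of $I,J,K$ has exactly $r+1$ inner indices and at least $2r+2$ outer ones.

Let $S$ be an arbitrary subset of $X_1\times X_2\times X_3$. The set $H_S$ consists of the following triples.

- The *pool triples* $\{y,y',z\}$, for $y\in X_\ell$, $z\in Z_\ell$ and $\ell=1,2,3$.
- The *mixed triples*: all triples with two plain indices and one primed index.
- For each $(u,v,w)\in X_1\times X_2\times X_3$, exactly one of the *twins* $\{u,v,w\}$ and $\{u',v',w'\}$. We take the first if $(u,v,w)\in S$, and the second otherwise.

**Lemma 5.** *$H_S$ contains no $r+1$ disjoint triples.*

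*Proof.* Such triples would partition $W$. Only pool triples can cover pool indices. After removing the pool triples, six indices $u,u',v,v',w,w'$ remain, with $(u,v,w)\in X_1\times X_2\times X_3$. They are covered by two triples, each of which has 0, 2 or 3 plain indices. There are three plain indices in all, so these triples are $\{u,v,w\}$ and $\{u',v',w'\}$. Only one of them belongs to $H_S$. ∎

A *block* is a pair or a triple contained in $W$. By Lemma 5, we can extend $H_S$ to an inclusion-maximal family $G_S$ of blocks that has no $r+1$ pairwise disjoint members. Any such extension will do, and we fix one for each $S$. Put

$$B_S=\{t\in V:\ t\cap W\in G_S\}.$$

The *twin inequality* of $S$ is

$$x(B_S)\le r.\tag{3.6}$$

It is valid, because disjoint triples of $B_S$ meet $W$ in disjoint members of $G_S$. Note that $H_S\subseteq B_S$, and that every triple of $B_S$ has at least two inner indices.

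### 3.2. Twin inequalities define facets

**Theorem 6.** *Let $r\ge4$ and $n\ge3r+3$. For every $S$, inequality (3.6) defines a facet $F_S$ of $P_I$, and the right-hand side of $F_S$ is exactly $r$.*

We first list some matchings in $H_S$. We then use them to determine all equations that hold on $F_S$, and finally show that the right-hand side cannot be lowered.

#### 3.2.1. Matchings in $H_S$

Call two triples of $H_S$ *exchangeable* if some matching of size $r-1$ in $H_S$ avoids both.

**Lemma 7.**

(i) *Any two triples of $H_S$ are joined by a sequence of triples of $H_S$ in which consecutive members are exchangeable.*

(ii) *Every triple contained in $W$ is avoided by a matching of size $r-1$ in $H_S$.*

(iii) *Every inner index is avoided by a matching of size $r$ in $H_S$.*

(iv) *A twin that is not in $H_S$ is not in $B_S$. Hence $B_S\cap(X_1\times X_2\times X_3)=S$.*

*Proof.* Let $Y$ be a set of plain indices that meets each $X_\ell$, and let $T$ be a set of $|Y|-3$ disjoint mixed triples inside $Y\cup Y'$. For each plain $y\notin Y$, add a pool triple $\{y,y',z\}$, using distinct pool indices. This gives a matching in $H_S$ of size

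$$(|Y|-3)+(r+2-|Y|)=r-1.$$

It leaves $|Y\cap X_\ell|-1$ indices of $Z_\ell$ uncovered, and we may choose which.

Table 2 lists six matchings of this form. There, $u\ne\bar u$ in $X_1$, $v\ne\bar v$ in $X_2$, $w\ne\bar w$ in $X_3$, and $z_\ell\in Z_\ell$ are arbitrary. The matchings use no twins, so each row remains available after a cyclic shift of the subscripts $1,2,3$.

| row | $Y$ | $T$ | uncovered inner indices |
|---|---|---|---|
| 1 | $u,v,w$ | none | $u,u',v,v',w,w'$ |
| 2 | $u,\bar u,v,w$ | $\{v,v',\bar u\}$ | $u,u',\bar u',w,w',z_1$ |
| 3 | $u,\bar u,v,w$ | $\{\bar u,\bar u',w\}$ | $u,u',v,v',w',z_1$ |
| 4 | $u,\bar u,v,w,\bar w$ | $\{\bar u,\bar u',w\},\ \{\bar w,\bar w',v\}$ | $u,u',v',w',z_1,z_3$ |
| 5 | $u,\bar u,v,w,\bar w$ | $\{\bar u,u',w\},\ \{\bar w,\bar w',v\}$ | $u,\bar u',v',w',z_1,z_3$ |
| 6 | $u,\bar u,v,\bar v,w,\bar w$ | $\{\bar u,\bar u',w\},\ \{\bar v,\bar v',u\},\ \{\bar w,\bar w',v\}$ | $u',v',w',z_1,z_2,z_3$ |

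*Table 2: Matchings of size $r-1$.*

(i) By row 1, the mixed triples

$$\{u,u',w\},\qquad\{v,v',u\},\qquad\{w,w',v\}\tag{3.7}$$

and the chosen twin of $(u,v,w)$ are pairwise exchangeable. Two points of $X_1\times X_2\times X_3$ that differ in one coordinate have one of the triples (3.7) in common. So all chosen twins and all triples (3.7) are joined to each other.

By row 2, $\{u,u',w\}$ is exchangeable with $\{u,u',z_1\}$ and with $\{u,\bar u',w\}$. Up to cyclic shifts, these are all the pool triples and all the remaining mixed triples.

(ii) We distinguish cases by the number of plain indices in the triple.

- *Three.* Use row 1.
- *Two.* After a cyclic shift they are $u$ and $v$. If the third index is in $Z_1$, use row 3. Otherwise the triple is mixed, and it was dealt with in (i).
- *One.* After a cyclic shift it is $u$. The index in $J$ then lies in $X_1'\cup Z_3$, and the index in $K$ lies in $X_2'\cup Z_1$. Use row 5 if the former is in $X_1'\setminus\{u'\}$, and row 4 otherwise.
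- *None.* Use row 6.

(iii) Adding $\{u,u',w\}$ to the matching of row 2 leaves $z_1$ uncovered. Adding $\{u,u',z_1\}$ instead leaves $w$ and $w'$ uncovered. Cyclic shifts cover the other indices.

(iv) The matching of row 1 together with the chosen twin has size $r$ and avoids the other twin. So the other twin is not in $G_S$. ∎

For $(u,v,w)\notin S$, the triples (3.7) and the chosen twin form a clique of type II. A twin inequality thus contains a copy of the four cells of a wall for every point outside $S$.

#### 3.2.2. Proof of Theorem 6

Write $B=B_S$, let $\chi$ be its incidence vector, and let $F_S$ be the face defined by (3.6). Fix a triple $o$ of outer indices. Since $\chi$ vanishes on the axes through $o$, we have $\Delta_o\chi=\chi$.

*The face is nonempty and proper.* It is nonempty by Lemma 7(iii). Each of $I,J,K$ has at least $2(r+1)$ outer indices, so there is an assignment $x^0$ that places every inner index with two outer ones. It satisfies $x^0(B)=0$.

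Now suppose that $\alpha x=\alpha_0$ on $F_S$. We must show that $\alpha$ is a multiple of $\chi$ plus an additive vector. Replacing $\alpha$ by $\Delta_o\alpha$ and adjusting $\alpha_0$, we may assume that $\Delta_o\alpha=\alpha$.

*Coefficients outside $B$.* Let $t\notin B$. There are $r$ disjoint members of $G_S$ that do not meet $t$. This follows from the maximality of $G_S$ if $|t\cap W|\ge2$, and from Lemma 7(iii) otherwise. Complete the pairs among them to triples, using distinct outer indices outside $t\cup o$. This is possible because each set has at least $r+2$ outer indices. We obtain a matching $M\subseteq B$ of size $r$ that avoids $t\cup o$.

The indices not covered by $M$ span a subcube of order $n-r\ge3$. Every assignment of this subcube, together with $M$, lies on $F_S$. By Fact 1, $\alpha$ is additive on the subcube. As the subcube contains $t$ and $o$, formula (1.5) gives $\alpha_t=(\Delta_o\alpha)_t=0$.

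*Coefficients inside $B$.* A matching $M\subseteq B$ of size $r$ extends to an assignment on $F_S$, and by validity the added triples lie outside $B$. Hence

$$\alpha(M)=\alpha_0\qquad\text{for every matching }M\subseteq B\text{ of size }r.\tag{3.8}$$

Exchangeable triples therefore have equal coefficients. By Lemma 7(i), $\alpha$ takes a single value $\pi$ on $H_S$, and so $\alpha_0=r\pi$.

Let $t\in B$. The block $t\cap W$ lies in a triple contained in $W$. By Lemma 7(ii), some matching of size $r-1$ in $H_S$ avoids $t$. Now (3.8) gives $\alpha_t=r\pi-(r-1)\pi=\pi$. Thus $\alpha=\pi\chi$, and $F_S$ is a facet.

*The right-hand side.* Let $ax\le\rho$ define $F_S$, with $a$ nonnegative and integral. Then $a=\pi\chi+g$ with $\pi>0$ and $g$ additive. The vector $\Delta_oa=\pi\chi$ is integral, so $\pi\ge1$. The constant value of $gx$ on $P_I$ is $gx^0=ax^0\ge0$. Hence $\rho=\pi r+gx^0\ge r$. ∎

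### 3.3. Counting the classes

**Theorem 8.** *Let $r\ge4$ and $n\ge3r+3$. A class contains $F_S$ for at most $(3r+4)^{r+2}$ sets $S$. The twin inequalities therefore define at least*

$$\frac{2^{m_1m_2m_3}}{(3r+4)^{r+2}}=2^{\,r^3/27+2r^2/9-O(r\log r)}\tag{3.9}$$

*classes with right-hand side $r$. In particular, $N(n,r)\ge2^{r^3/27}$ if $r$ is also sufficiently large.*

*Proof.* Fix $S$, and suppose that a symmetry $\varphi$ maps $F_S$ to $F_{\tilde S}$. Then $x(\varphi(B_S))\le r$ and $x(B_{\tilde S})\le r$ define the same facet. Since $n>2(r+1)$, there is a triple $o$ disjoint from $W\cup\varphi(W)$. The map $\Delta_o$ fixes both incidence vectors, so they are proportional. Hence $B_{\tilde S}=\varphi(B_S)$, and by Lemma 7(iv),

$$\tilde S=\{t\in X_1\times X_2\times X_3:\ \varphi^{-1}(t)\cap W\in G_S\}.$$

So $\tilde S$ is determined once we know, for each of the $r+2$ plain indices $y$, whether $\varphi^{-1}(y)$ is inner and, if so, which of the $3r+3$ inner indices it is. This leaves at most $(3r+4)^{r+2}$ possibilities.

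Finally, there are $2^{m_1m_2m_3}$ sets $S$, and $m_1m_2m_3=((r+2)/3)^3-O(r)$. ∎

The construction also shows that the bound on cells in Section 2.2 has the right order. Let $S$ be a chessboard pattern. By Lemma 7(iv), every axis through a chosen twin contains a triple outside $B_S$. So at least $m_1m_2m_3$ cells of $B_S$ lie on no axis contained in $B_S$.

## 4. The Upper Bound

**Theorem 9.** *For all $r\ge2$ and $n\ge3$,*

$$\log N(n,r)\le(12+12\log e)\,r^3+O(r^{14/5}\log r),$$

*with an absolute implied constant. In particular, for all sufficiently large $r$ we have $N(n,r)\le2^{30r^3}$ for every $n\ge3$.*

The proof occupies the rest of this section. Fix $n$ and $r$. From each class choose a facet and a minimal representation $ax\le r$. Let $\mathcal A$ be as in Lemma 4. For each $p\in\mathcal A$, fix a matching $M_p$ of positive triples that avoids $p$ and has weight $f(p)$.

Let $E$ be the set of indices that occur in a pair of $\mathcal A$ or in some $M_p$. Then $|E|\le6r^2(3r+2)\le30r^3$. After applying a symmetry, we may assume that $E$ lies among the first $30r^3$ elements of each of $I,J,K$. An element of $E$ can then be named with $O(\log r)$ bits.

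The vector $a$ is determined by $\mathcal A$ together with $b_p$ and $d_p$ for $p\in\mathcal A$. Each $d_p$ has at most $r$ nonzero entries, all in $E$. Listing them gives the bound $2^{O(r^3\log r)}$.

To do better, we use Lemma 4(ii). Once *some* optimal matching avoiding $p$ is known, with its coefficients, $d_p$ can be described in $r$ bits. We will record just enough of $a$ to exhibit such a matching for every $p\in\mathcal A$.

Put

$$h=\lceil r^{1/5}\rceil,\qquad\kappa=\lceil r^{2/5}\rceil,\qquad\gamma=\lceil r^{3/5}\rceil.$$

For $q\in\mathcal A$ and $1\le\theta\le h$, let

$$L(q,\theta)=\{w:\ d_q(w)=\theta\}.$$

The nonempty sets of this form are the *lists*. Lists with different labels $(q,\theta)$ count as different. There are $O(r^{11/5})$ lists, and each is a subset of $E$ of size at most $r$.

### 4.1. Grouping the lists

A *container* is a subset of $E$ with at most $2r+1$ elements in each of $I,J,K$. A container $U$ *traps* a list $L$ if $|L\setminus U|<\gamma$.

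As long as some container traps $\kappa$ lists that are not yet in a group, make these lists a new group and attach the container to it. This produces $O(r^{9/5})$ groups. The lists that are left over are *free*. By construction,

$$\text{every container traps fewer than }\kappa\text{ free lists.}\tag{4.10}$$

### 4.2. Sampling the free lists

From each free list we choose a *sample* of at most $\gamma$ elements. A triple is *visible* if it can be written as $q+w$ with $q\in\mathcal A$, where one of the following holds:

- $d_q(w)=0$;
- $w$ lies in a grouped list $L(q,\theta)$;
- $w$ lies in the sample of a free list $L(q,\theta)$.

**Lemma 10.** *There are samples and matchings $M_p'$, for $p\in\mathcal A$, with the following properties. Each $M_p'$ avoids $p$, has weight $f(p)$, and uses only indices of $E$. In total, these matchings contain $O(r^{14/5})$ triples that are not visible.*

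*Proof.* From each free list draw $\gamma$ elements uniformly with replacement, all draws being independent. Fix $p\in\mathcal A$, and write each triple of $M_p$ in one fixed way as $q+w$ with $q\in\mathcal A$.

A triple with $d_q(w)>h$ has coefficient greater than $h$, so $M_p$ has at most $r/h$ such triples. We keep them. We also keep the triples with $d_q(w)=0$ and those for which $L(q,d_q(w))$ is a grouped list; these are visible.

The remaining triples are $q_i+w_i$ for $i=1,\dots,m$, where $m\le r$ and $w_i$ lies in a free list $L_i=L(q_i,\theta_i)$. The pairs $q_i$ are disjoint, so the lists $L_i$ are different and their samples are independent.

Let $U_1$ consist of $p$ and the indices covered by $M_p$. For $i=1,\dots,m$ in turn, proceed as follows.

- If the sample of $L_i$ has an element outside $U_i$, let $\tilde w$ be the first one. Replace $q_i+w_i$ by $q_i+\tilde w$, and put $U_{i+1}=U_i\cup\{\tilde w\}$.
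- Otherwise keep the triple, put $U_{i+1}=U_i$, and say that step $i$ *fails*.

A replacement triple is visible and has the same coefficient $b_{q_i}+\theta_i$ as the triple it replaces. Its new index lies neither in $p$ nor in any other triple of the current matching. The result is therefore a matching $M_p'$ on indices of $E$ that avoids $p$ and has weight $f(p)$.

It remains to count the failures. The set $U_{m+1}$ has at most $1+r+r$ elements in each of $I,J,K$, so it is a container. If $U_i$ traps $L_i$, then so does $U_{m+1}$. By (4.10), this happens for fewer than $\kappa$ values of $i$, whatever the samples are.

The set $U_i$ is determined by the samples of $L_1,\dots,L_{i-1}$. Condition on these samples, and suppose that $U_i$ does not trap $L_i$. Then at least $\gamma$ of the at most $r$ elements of $L_i$ lie outside $U_i$. So step $i$ fails with probability at most

$$(1-\gamma/r)^\gamma\le e^{-\gamma^2/r}\le e^{-r^{1/5}}.$$

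The expected number of triples of $M_p'$ that are not visible is thus at most

$$r/h+\kappa+re^{-r^{1/5}}=O(r^{4/5}).$$

Sum over the at most $6r^2$ pairs $p$, and fix samples for which the total does not exceed its expectation. ∎

### 4.3. Counting the descriptions

We describe $a$ in three stages, and bound the number of possibilities at each stage given the earlier ones.

**Stage 1.** We record:

- the set $\mathcal A$, the base values $b_p$, and the labels of the lists;
- the container of every group;
- for each grouped list $L$ with container $U$: its group, the number $|L\cap U|$, and the elements of $L\setminus U$;
- the sample of each free list;
- the triples of the matchings $M_p'$ that are not visible, with their coefficients.

The containers take $O(r^{9/5}\cdot r)$ entries, the lists take $O(r^{11/5}\gamma)$ entries, and Lemma 10 bounds the last item. The record is thus a sequence of $O(r^{14/5})$ integers of size $r^{O(1)}$. There are $2^{O(r^{14/5}\log r)}$ possibilities.

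**Stage 2.** We record $L\cap U$ for every grouped list $L$ with container $U$. Fix $q\in\mathcal A$. Let $s_\theta$ be the size of this intersection for $L(q,\theta)$, with $s_\theta=0$ if $L(q,\theta)$ is not a grouped list. These sizes are known from Stage 1, and $\sum_\theta\theta s_\theta\le r$ by Lemma 4(ii).

Each intersection is chosen from at most $2r+1$ known candidates. Apply the inequality $\binom ms y^s\le(1+y)^m$ with $y=2^{-\theta}$. The number of possibilities for $q$ is then at most

$$\prod_{\theta=1}^h\binom{2r+1}{s_\theta}\le\prod_{\theta=1}^h2^{\theta s_\theta}\,(1+2^{-\theta})^{2r+1}\le2^re^{2r+1}.\tag{4.11}$$

All grouped lists are now known in full.

**Stage 3.** The first two stages yield the following lower bounds on coefficients:

- $a_t\ge0$ for every $t$;
- $a_{q+w}\ge b_q$ for every $q\in\mathcal A$ and every $w$;
- $a_{q+w}\ge b_q+\theta$ for every known element $w$ of $L(q,\theta)$;
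- the exact coefficients recorded in Stage 1.

Let $\underline a_t$ be the largest of these bounds for the triple $t$. Then $\underline a$ is determined by the first two stages, and $\underline a\le a$. Equality holds on visible triples and on recorded triples, and hence on every $M_p'$.

Fix $p\in\mathcal A$. In a fixed ordering of all matchings, let $M$ be the first one that avoids $p$ and satisfies $\underline a(M)=r-b_p$. It exists because $M_p'$ qualifies, and it is determined by the first two stages. We have

$$f(p)=\underline a(M)\le a(M)\le f(p),$$

so $a(M)=f(p)$ and $a$ agrees with $\underline a$ on $M$. By Lemma 4(ii), the number of possibilities for $d_p$ is at most

$$\prod_{\tau\in M}(\underline a_\tau+1)\le2^{\underline a(M)}\le2^r.\tag{4.12}$$

The three stages determine $a$, and so they determine the class. Multiplying (4.11) and (4.12) over the at most $6r^2$ pairs gives

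$$\log N(n,r)\le6r^2\bigl(2r+(2r+1)\log e\bigr)+O(r^{14/5}\log r).$$

Since $12+12\log e<30$, Theorem 9 follows. ∎

## 5. The Reach of One Rounding Step

By Fact 2, a wall arises by rounding a combination of equations and one clique inequality. One might hope to generate the facets with larger right-hand side by allowing arbitrary multipliers and many more inequalities.

Take real multipliers $y_s$ for the equations, one for each index $s$. Take also $q$ clique or wall inequalities $a^\ell x\le\beta_\ell$ with multipliers $\eta_\ell\ge0$. Rounding gives the valid inequality

$$\sum_{t\in V}\Bigl\lfloor\sum_{s\in t}y_s+\sum_{\ell=1}^q\eta_\ell a^\ell_t\Bigr\rfloor x_t\ \le\ \Bigl\lfloor\sum_sy_s+\sum_{\ell=1}^q\eta_\ell\beta_\ell\Bigr\rfloor.\tag{5.13}$$

A facet is *$q$-derivable* if an inequality (5.13) defines it. This property depends only on the class. Zero multipliers are allowed, so it includes derivations from fewer than $q$ inequalities. Walls are 1-derivable.

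**Theorem 11.** *There is a constant $c>0$ such that the following holds for all sufficiently large $r$ and all $n\ge3r+3$. At least $2^{r^3/27}$ classes of facets defined by twin inequalities with right-hand side $r$ are not $q$-derivable for $q=\lfloor cr^3/\log r\rfloor$.*

*Proof.* Let $q\le r^3$. We count the sets $S$ for which an inequality (5.13) defines $F_S$.

First we bound the multipliers. Removing the integer parts of the $y_s$ changes (5.13) only by equations, so we may assume $0\le y_s<1$. If some $\eta_\ell\ge1$, then (5.13) is the sum of $a^\ell x\le\beta_\ell$ and another valid inequality. In that case $F_S$ lies in the facet defined by $a^\ell x\le\beta_\ell$ and so coincides with it. Its right-hand side is then at most 2, contrary to Theorem 6. Thus all multipliers lie in $[0,1)$.

Fix a triple $o=(i_0,j_0,k_0)$ of outer indices, and let

$$D=(X_1\cup\{i_0\})\times(X_2\cup\{j_0\})\times(X_3\cup\{k_0\}).$$

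This box involves $r+5$ indices. If $a$ is the coefficient vector of (5.13), then $\Delta_oa$ is a positive multiple of the incidence vector of $B_S$. By (1.5) and Lemma 7(iv), the restriction of $a$ to $D$ determines $S$. So it suffices to count these restrictions.

A clique or wall inequality is specified by one of finitely many patterns and at most eight indices. It therefore has $r^{O(1)}$ possible restrictions to $D$, and there are $r^{O(q)}$ choices for the restrictions of $a^1,\dots,a^q$.

Fix such a choice. Each coefficient $a_t$ with $t\in D$ is now the floor of a fixed linear form in $d=r+5+q$ multipliers, with values in $[0,q+3)$. These floors are determined by the $H=|D|(q+2)$ comparisons of a form with one of $1,\dots,q+2$. An arrangement of $H$ hyperplanes in $\mathbb R^d$ has at most $(H+1)^d$ regions. The same bound holds for the outcomes of the comparisons: choose one witness for each outcome, and lower all thresholds slightly so that the outcomes are unchanged and no witness lies on a hyperplane.

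Since $H=r^{O(1)}$, at most $2^{C(r+q)\log r}$ sets $S$ give a $q$-derivable facet, for an absolute constant $C\ge1$. Take $c=1/(30C)$. For large $r$, this is at most half of all $2^{m_1m_2m_3}$ sets $S$. By Theorem 8, the number of classes given by the other sets is at least half of (3.9), which exceeds $2^{r^3/27}$ for large $r$. ∎

## 6. Conclusion

For each fixed right-hand side $r\ge2$, the number of facet classes of $P_I$ is bounded independently of $n$. For $n\ge3r+3$ and $r\to\infty$ it is $2^{\Theta(r^3)}$, and this order is already attained by 0/1 inequalities that cannot be obtained by rounding once from a small number of cliques and walls. A treatment of all facets with right-hand side $r$ that proceeds one symmetry class at a time must therefore handle $2^{\Omega(r^3)}$ cases.

Our bounds are asymptotic and do not give the exact number of classes for any particular $r$. We have not tried to optimize the constants $1/27$ and $30$. We leave open whether $r^{-3}\log\max_nN(n,r)$ converges.
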